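\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{microtype}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\wt}{\operatorname{wt}}
\newcommand{\E}{\mathbb{E}}

\title{Committee Monotonicity Rules Out EJR+\\ up to Any Fixed Number of Candidates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study how much proportionality is lost when the seats of an approval-based committee are filled one at a time.
A size-$k$ committee satisfies EJR+ up to $g$ candidates if every group that makes up an $\ell/k$ fraction of the voters and agrees on an unelected candidate has a member with at least $\ell-g$ approved winners.
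For a single committee size, $g=0$ is attainable.
For all sizes at once, the analysis of sequential Phragm\'en by Lin and Wang~[arXiv~2026] gives some member of such a group about $\ell/2$ winners.
We prove that no committee monotone rule can replace this factor of $2$ by an additive constant: for every $g$, there is an election in which every ranking of the candidates has a prefix that violates EJR+ up to $g$.
The loss can be $\Omega(\log\log m)$ with $m$ candidates.
When the guarantee is required at the first $K$ committee sizes and at one arbitrary further size, we show that the optimal worst-case loss is $\Theta(\log K)$.
Our lower bounds concern EJR+; they do not decide whether the weaker axiom EJR is compatible with committee monotonicity.
\end{abstract}

\section{Introduction}

In approval-based committee voting, voters mark the candidates they find acceptable, and a rule chooses $k$ winners~\cite{aziz2017,lackner2023}.
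Often $k$ is not known when the ballots are counted.
A hiring panel may obtain another position, and the reader of a ranked list may stop anywhere~\cite{skowron2017}.
These settings call for a \emph{committee monotone} rule, which keeps all its winners when a seat is added.
Such a rule produces a ranking of the candidates, and one would like every prefix of the ranking to be proportional.

Extended justified representation (EJR)~\cite{aziz2017} considers a group that is large enough to deserve $\ell$ seats and agrees on $\ell$ candidates.
It requires that some member of the group approve $\ell$ winners.
Brill and Peters~\cite{brillpeters2023} introduced the efficiently verifiable strengthening EJR+, in which the group only has to agree on one unelected candidate.
They observed that the usual proofs of EJR, including those for Proportional Approval Voting (PAV) and the Method of Equal Shares~\cite{petersskowron2020}, in fact establish EJR+.
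They also showed that any two consecutive sizes admit nested EJR+ committees.
Whether EJR can hold along an entire ranking is a well-known open question~\cite{sanchez2019,lackner2023,beckerfrank2026}.

Sequential Phragm\'en is committee monotone, and Lin and Wang~\cite{linwang2026} proved that its committees are $2$-stable.
Like EJR+, their proof tests the committee against one unelected candidate at a time.
Let $n$ be the number of voters and let $u_i$ be the number of winners approved by voter $i$.
Their Lemma~2 and Cauchy--Schwarz give, for every unelected candidate $c$,
\begin{equation}\label{eq:phragmen}
  \sum_{i\text{ approves }c}\frac{1}{u_i+1}<2\,\frac nk .
\end{equation}
Without the factor $2$, this inequality would imply EJR+.
With it, a group that deserves $\ell$ seats is only assured of about $\ell/2$.
It is natural to ask whether a better sequential rule could miss every such claim by at most one winner, or at least by a bounded number of winners.

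We prove that no rule can.
For every $g$, we construct an election in which every ranking has a prefix that misses some EJR+ claim by more than $g$ winners (Theorem~\ref{thm:main}).
The loss is $\Omega(\log\log m)$ in terms of the number $m$ of candidates.
Nothing is assumed about the rule beyond committee monotonicity, and the conclusion persists if a bounded number of former winners may be out of the committee at each size (Corollary~\ref{cor:unseat}).

The proof uses only the sizes up to $K=2^{O(g+1)}$ and one much larger size.
For requirements of this form, the bound has the right order.
We give a greedy rule that loses $O(\log K)$ on the first $K$ sizes, and we show that each prescribed further size adds at most one to this bound (Theorem~\ref{thm:upper}).
The optimal loss for the first $K$ sizes together with one further size is therefore $\Theta(\log K)$.

\paragraph{Our Technique.}
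In our election, all voters approve equally many candidates.
All candidates have the same support, except for some \emph{light} candidates whose support is slightly smaller.
A counting argument shows that a nearly complete committee must leave out a light candidate.
The main work is to show that the small committees force the ranking to use all the light candidates.

The light candidates are approved by a small part $L$ of the electorate.
The only other way to serve $L$ is through \emph{mixed} candidates, whose supporters in the remaining part $H$ look random.
A further family of candidates forces the voters in $H$ to have nearly equal utilities at every small size.
If these utilities may spread by about $b$, then random fluctuations prevent the mixed candidates from taking more than a $1-\Omega(1/b)$ fraction of the seats.
The permitted spread grows linearly with the committee size, so every doubling of the size adds the same amount to the shortfall of $L$.
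After $O(g+1)$ doublings, the shortfall exceeds the supply of light candidates.

For the upper bound, we remove the factor $2$ from~\eqref{eq:phragmen} and add a shift to the denominators.
The rule always selects a candidate that calls for the largest shift.
We bound this shift by comparing nested time intervals, in the manner of the John--Nirenberg inequality~\cite{johnnirenberg1961}.
The further sizes are handled by the swap argument for PAV~\cite{aziz2017,aziz2018}.

\paragraph{Additional Related Work.}
Skowron et al.~\cite{skowron2017} introduced proportional rankings.
Sequential Phragm\'en satisfies proportional justified representation~\cite{brill2024}, and its proportionality degree is at least $(\ell-1)/2$~\cite{skowron2021}.
Ka\'zmierowski et al.~\cite{kazmierowski2026} extended the rule to ranked ballots with ties.
When every candidate has unlimited copies, Brill et al.~\cite{brillapportionment} obtained EJR together with committee monotonicity.
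Our construction depends on the limited supply of candidates.
For ranked ballots, Aziz et al.~\cite{aziz2025} showed that committee monotonicity is compatible with proportionality for solid coalitions and incompatible with Rank-JR.

The closest impossibility results that we build on are those of Becker and Frank~\cite{beckerfrank2026}.
They proved that a ranking cannot always combine justified representation with Pareto optimality, or EJR with weak Pareto optimality.
Their first construction has candidates for all triples of voter cells, which forces an almost exact cover and limits the use of overlapping candidates.
Our family of candidates on $H$ plays the same role.
Our theorem requires no efficiency axiom and tolerates any fixed additive error.
For a single committee size, much stronger guarantees are available: Becker, Greger, and Peters~\cite{becker2026core} proved that the core is nonempty.

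\section{Model}\label{sec:model}

An election has a finite set $\mathcal C$ of $m$ candidates and a finite set $\mathcal N$ of voters.
Voter $i$ has a weight $w_i>0$ and approves a set $A_i\subseteq\mathcal C$.
For $S\subseteq\mathcal N$, $W\subseteq\mathcal C$, and $c\in\mathcal C$, write
\[
  \wt(S)=\sum_{i\in S}w_i,\qquad
  n=\wt(\mathcal N),\qquad
  u_i(W)=|A_i\cap W|,\qquad
  N_c=\{i:c\in A_i\}.
\]
We call $\wt(N_c)$ the \emph{support} of $c$.
We also write $[a]=\{1,\ldots,a\}$ and $x^+=\max\{x,0\}$.

\begin{definition}[EJR+ up to $g$ candidates]\label{def:ejr}
Let $g\ge0$ be an integer.
A committee $W$ of size $k$ satisfies \emph{EJR+ up to $g$} if, for every $c\notin W$, every integer $\ell\ge1$, and every $S\subseteq N_c$ with $\wt(S)\ge\ell n/k$, some voter $i\in S$ has
\[
  u_i(W)\ge\ell-g .
\]
\end{definition}

The case $g=0$ is EJR+~\cite{brillpeters2023}.
The definition is unaffected by scaling all weights or by splitting a voter into copies.
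An election with rational weights is therefore equivalent to an unweighted election on the same candidates.

A \emph{ranking} is an ordering $c_1,\ldots,c_m$ of $\mathcal C$, and its prefixes are $W_k=\{c_1,\ldots,c_k\}$, with $W_0=\varnothing$.
The ranking satisfies a property \emph{at size $k$} if $W_k$ does.
A rule is \emph{committee monotone} if, in every election, its committees are the prefixes of a ranking.
We can now state the lower bound.

\begin{theorem}\label{thm:main}
For every integer $g\ge0$, there are an unweighted election with $m$ candidates and integers $K<k^*<m$ such that no ranking satisfies EJR+ up to $g$ at all of the sizes $1,\ldots,K$ and $k^*$.
Moreover, $\log K=O(g+1)$ and $\log\log m=O(g+1)$.
\end{theorem}

\section{The election}\label{sec:election}

Fix $g\ge0$.
We construct an election with rational weights, making no attempt to optimize constants.
Set
\[
  J=g+2^{13}(g+2),\qquad G=2^{J+3},\qquad n=G^3,\qquad D=(g+1)n,
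\]
and
\[
  h=n-G+1,\qquad q=n+1,\qquad M=n^5,\qquad R=hM,\qquad s=qM .
\]
The electorate consists of a part $H$ of weight $h$ and groups $L_1,\ldots,L_G$ of weight $1-1/G$ each.
Its total weight is $h+G-1=n$.

The voters in $H$ are the pairs $(\beta,a)\in[R]\times[q]$.
Each has weight $1/s$, and $|H|=Rq=hs$.
We call the elements of $[M]$ \emph{types}.
Given maps $f_1,\ldots,f_R\colon[M]\to[q]$, we say that voter $(\beta,a)$ \emph{likes} type $x$ if $f_\beta(x)=a$.
Every type is then liked by exactly $R$ voters.
For a multiset $X$ of types, let $Y_i(X)$ count, with multiplicity, the elements of $X$ that voter $i$ likes.
The first lemma chooses the maps so that these counts always fluctuate.

\begin{lemma}\label{lem:types}
The maps $f_1,\ldots,f_R$ can be chosen so that the following hold.
\begin{enumerate}
\item[(i)] Every voter in $H$ likes at most $\bigl(1+\frac1{2G}\bigr)\frac Mq$ types.
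\item[(ii)] For every integer $b\ge1$ with $T=256b^2\le n$ and every multiset $X$ of $q(T-b)$ types,
\[
  \frac1{|H|}\sum_{i\in H}\bigl(Y_i(X)-T\bigr)^+>b .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Choose all values $f_\beta(x)$ independently and uniformly.
We use Hoeffding's inequality~\cite{hoeffding1963}: the average of $N$ independent variables in $[0,B]$ deviates from its mean by at least $\varepsilon$ in a given direction with probability at most $\exp(-2N\varepsilon^2/B^2)$.

Since $2Gq\le n^2$, a given voter violates (i) with probability at most $\exp(-2M/(2Gq)^2)\le e^{-2n}$.
There are at most $n^8$ voters in $H$, so (i) fails with probability less than $1/2$.

For (ii), fix $b$, $X$, and a voter $i$.
Attach an independent Bernoulli variable of mean $1/q$ to each element of $X$, and let $V$ be their sum.
For each type occurring in $X$, select one of its variables uniformly at random and multiply it by the multiplicity of the type.
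The sum of these products is distributed as $Y_i(X)$, and its conditional expectation given the Bernoulli variables is $V$.
Jensen's inequality gives
\[
  \E\bigl(Y_i(X)-T\bigr)^+\ge\E(V-T)^+ .
\]
The centered binomial variable $Z=V-(T-b)$ has variance $v=(T-b)(1-1/q)\ge144b^2$ and satisfies $\E Z^4\le3v^2+v\le4v^2$.
By H\"older's inequality, as in the fourth moment method~\cite{berger1997},
\[
  \E|Z|\ge\frac{(\E Z^2)^{3/2}}{(\E Z^4)^{1/2}}\ge\frac{\sqrt v}{2}\ge6b .
\]
Hence $\E Z^+\ge3b$ and $\E(V-T)^+=\E(Z-b)^+\ge2b$.

The average in (ii) is the average, over $\beta\in[R]$, of the independent variables
\[
  \frac1q\sum_{a\in[q]}\bigl(Y_{(\beta,a)}(X)-T\bigr)^+ .
\]
Each has mean at least $2b$.
Each lies in $[0,n]$, because $\sum_aY_{(\beta,a)}(X)=|X|\le qn$.
The inequality in (ii) therefore fails with probability at most $\exp(-2R/n^2)\le e^{-2n^3}$.
Since $|X|\le(n+1)(n-1)<n^2$, there are at most $nM^{n^2}=n^{5n^2+1}$ pairs $(b,X)$.
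Thus (ii) also fails with probability less than $1/2$.
\end{proof}

Fix such maps, and put
\[
  F=n^2\binom{|H|-1}{s-1},\qquad
  \mu=2G(G-1)qF,\qquad
  P=\mu M,\qquad
  p=\frac{G}{(G-1)q}.
\]
Both $pP$ and $Q=P/q$ are integers.
There are four kinds of candidates.
\begin{center}
\begin{tabular}{lll}
\hline
Kind & Number & Supporters\\
\hline
Flexible & $n^2$ for each $s$-element subset of $H$ & That subset\\
Mixed & $\mu$ for each type & Voters in $H$ who like the type,\\
 & & and a $p$ fraction of every $L_j$\\
Light & $D$ for each $j\in[G]$ & All of $L_j$\\
Padding & Given by Lemma~\ref{lem:regular} & $s$ voters in $H$\\
\hline
\end{tabular}
\end{center}
Each group $L_j$ has one voter for every set of exactly $pP$ of the $P$ mixed candidates.
She approves this set and the $D$ light candidates of her group.
The voters of a group share its weight equally.
In particular, each of them approves
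\[
  d=pP+D
\]
candidates.
The padding candidates bring the voters in $H$ to the same number.

\begin{lemma}\label{lem:regular}
The padding candidates can be chosen so that every voter approves exactly $d$ candidates.
Every light candidate has support $1-1/G$, every other candidate has support $1$, and
\begin{equation}\label{eq:m}
  m=nd+D .
\end{equation}
\end{lemma}

\begin{proof}
A voter in $H$ approves $F\le Q/(4G)$ flexible candidates.
By Lemma~\ref{lem:types}(i), she approves at most $(1+\frac1{2G})Q$ mixed candidates.
Since $pP=QG/(G-1)$ and $D\le n^2\le Q$, we have $(1+\frac1G)Q\le d\le3Q$.
The number $e_i$ of approvals that voter $i\in H$ still needs therefore satisfies
\[
  \frac{Q}{4G}\le e_i\le3Q .
\]
On average, a voter in $H$ approves exactly $Q$ mixed candidates.
Hence $\sum_{i\in H}e_i=sz$ for the integer $z=h(d-F-Q)$, and $z\ge hQ/(4G)\ge3Q$.
Form a list in which each $i\in H$ occupies $e_i$ consecutive places, and distribute its entries cyclically among $z$ padding candidates, as in~\cite[Claim~2]{beckerfrank2026}.
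Every padding candidate receives $s$ voters, and these are distinct because $e_i\le z$.

Flexible and padding candidates have support $s/s=1$.
A mixed candidate has support
\[
  \frac Rs+(G-1)p=\frac hq+\frac Gq=1 .
\]
The supports of all candidates sum to $nd$.
Each of the $GD$ light candidates falls short of support $1$ by $1/G$, which gives~\eqref{eq:m}.
\end{proof}

The committee sizes in Theorem~\ref{thm:main} are
\[
  K=nt^*\quad\text{with}\quad t^*=2^Jn=\frac{Gn}{8},
  \qquad\text{and}\qquad
  k^*=n(d+g)=m-n .
\]
Since $t^*\le n^2<d$, we have $K<k^*$.
Also, $\log_2K=7J+18$.
From $F\le n^22^{n^8}$ we obtain $m\le2^{n^9}$, so $\log_2\log_2m\le27(J+3)$.
Both quantities are $O(g+1)$.

\section{The Lower Bound}\label{sec:lower}

Throughout this section, suppose that a ranking satisfies EJR+ up to $g$ at the sizes $1,\ldots,K$ and $k^*$.
We first use the size $k^*$ to find a light candidate that is ranked late.
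Its supporters must then receive many mixed candidates early.
We next show that the claims of $H$ leave too little room for these candidates.

\begin{lemma}\label{lem:late}
Some light candidate lies outside $W_{k^*}$.
\end{lemma}

\begin{proof}
Since $k^*<m$, there is a candidate $c\notin W_{k^*}$.
If $c$ is not light, then $\wt(N_c)=1=(d+g)n/k^*$.
Some supporter of $c$ must then approve at least $d$ members of $W_{k^*}$.
This is impossible, as $c$ is one of the $d$ candidates she approves.
\end{proof}

By symmetry, assume that this candidate belongs to $L_1$.
For integers $0\le t\le t^*$, write $u_i(t)=u_i(W_{nt})$.
Let $x(t)$ be the number of mixed candidates in $W_{nt}$, and let $y_j(t)$ be the number of light candidates of $L_j$ in $W_{nt}$.
Lemma~\ref{lem:late} gives $y_1(t)<D$ for all these $t$.
At size $nt$, the weight needed to claim $\ell$ winners is $\ell/t$.
The average utility in $L_j$ is $px(t)+y_j(t)$.

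\begin{lemma}\label{lem:L}
For every integer $0\le t\le t^*$ and every $j\in[G]$,
\begin{equation}\label{eq:L}
  px(t)+y_j(t)\ge t-\frac{3t}{G}-G^2 .
\end{equation}
\end{lemma}

\begin{proof}
We may assume $t\ge1$.
Suppose first that $y_j(t)<D$.
The number of mixed winners approved by a uniformly random voter of $L_j$ is hypergeometric.
Its mean is $px(t)$, and its variance is at most $px(t)\le pnt\le2t$.
By Chebyshev's inequality, at least a $1-1/G$ fraction of $L_j$ satisfies
\[
  u_i(t)\le px(t)+y_j(t)+\sqrt{2tG}.
\]
These voters have weight at least $(1-1/G)^2\ge1-2/G$, and they all approve an unelected light candidate.
Let $\ell=\lfloor(1-2/G)t\rfloor$.
Then
\[
  px(t)+y_j(t)+\sqrt{2tG}\ge\ell-g\ge t-\frac{2t}{G}-g-1,
\]
where the first inequality follows from Definition~\ref{def:ejr} if $\ell\ge1$ and is trivial if $\ell=0$.
Now~\eqref{eq:L} follows from $\sqrt{2tG}\le t/G+G^2/2$ and $g+1\le G^2/2$.

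If $y_j(t)=D$, then $y_j(t)>y_1(t)$, and the bound for $L_j$ follows from the bound for $L_1$.
\end{proof}

The next lemma shows that the utilities in $H$ stay close to $t$.

\begin{lemma}\label{lem:H}
For every integer $0\le t\le t^*$,
\begin{equation}\label{eq:H}
  \sum_{i\in H}w_i\bigl(t-u_i(t)\bigr)^+\le t+gn,
  \qquad
  \sum_{i\in H}w_i\bigl(u_i(t)-t\bigr)^+\le4t+(g+1)n .
\end{equation}
\end{lemma}

\begin{proof}
Again assume $t\ge1$.
Suppose that $s$ voters in $H$ have utility below $t-g$.
They jointly approve $n^2\ge t$ flexible candidates, so one of these candidates is unelected.
Their weight is $1$, which contradicts Definition~\ref{def:ejr} with $\ell=t$.
Thus the voters in $H$ with utility below $t-g$ have weight less than $1$.
They contribute at most $t$ to the first sum, and the other voters contribute at most $gn$.

Every candidate has support at most $1$, so $\sum_{i\in\mathcal N}w_iu_i(t)\le nt$.
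By Lemma~\ref{lem:L}, the groups $L_j$ contribute at least
\[
  (G-1)\Bigl(t-\frac{3t}{G}-G^2\Bigr)\ge(G-1)t-3t-n
\]
to this total.
Since $\wt(H)=n-(G-1)$, it follows that
\[
  \sum_{i\in H}w_i\bigl(u_i(t)-t\bigr)\le3t+n .
\]
Adding the first inequality in~\eqref{eq:H} proves the second.
\end{proof}

We now compare Lemma~\ref{lem:H} with the fluctuations guaranteed by Lemma~\ref{lem:types}.
The resulting shortfall is the same for every doubling of $t$.

\begin{lemma}\label{lem:doubling}
For every integer $j$ with $g\le j<J$,
\[
  \frac{x(2^{j+1}n)-x(2^jn)}{q}\le2^jn-\frac{n}{2^{13}} .
\]
\end{lemma}

\begin{proof}
Put $b=2^{j+5}$ and $T=256b^2=2^{2j+18}$.
Then $T$ divides $n=2^{3J+9}$.
Split $[2^jn,2^{j+1}n]$ into intervals of length $T$, and let $[t,t']$ be one of them.
We claim that
\begin{equation}\label{eq:window}
  x(t')-x(t)<q(T-b).
\end{equation}
Otherwise, take $q(T-b)$ mixed candidates from $W_{nt'}\setminus W_{nt}$, and let $X$ be the multiset of their types.
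Every $i\in H$ has $Y_i(X)\le u_i(t')-u_i(t)$, and therefore
\[
  \bigl(Y_i(X)-T\bigr)^+\le\bigl(u_i(t')-t'\bigr)^++\bigl(t-u_i(t)\bigr)^+ .
\]
The voters in $H$ have equal weights and total weight $h\ge n/2$.
Averaging over $H$ and applying Lemma~\ref{lem:H} gives
\[
  \frac1{|H|}\sum_{i\in H}\bigl(Y_i(X)-T\bigr)^+
  \le\frac{5t'+(2g+1)n}{h}
  \le20\cdot2^j+4g+2
  \le24\cdot2^j<b,
\]
where we used $2^j\ge g+1$.
This contradicts Lemma~\ref{lem:types}(ii) and proves~\eqref{eq:window}.

There are $2^jn/T$ intervals, and $b/T=2^{-j-13}$.
Summing~\eqref{eq:window} over them proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The prefix $W_{nt}$ has $nt$ members, so $x(2^gn)/q\le2^gn$.
Adding Lemma~\ref{lem:doubling} for $j=g,\ldots,J-1$ gives
\[
  \frac{x(t^*)}{q}\le t^*-(J-g)\frac{n}{2^{13}}=t^*-(g+2)n .
\]
We have $pq=G/(G-1)\le1+2/G$ and $t^*/G=n/8$.
Hence
\begin{equation}\label{eq:few}
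  px(t^*)\le t^*-(g+2)n+\frac{2t^*}{G}=t^*-\Bigl(g+\frac74\Bigr)n .
\end{equation}
However, Lemma~\ref{lem:L} for the group $L_1$, together with $y_1(t^*)<D=(g+1)n$ and $G^2\le n/8$, gives
\[
  px(t^*)\ge t^*-\frac{3n}{8}-G^2-(g+1)n\ge t^*-\Bigl(g+\frac32\Bigr)n .
\]
This contradicts~\eqref{eq:few}, so the supposed ranking does not exist.
The bounds on $K$ and $m$ were established in Section~\ref{sec:election}.
All weights are rational, so the election can be made unweighted.
\end{proof}

Since the election for $g$ has $m>g$ and $\log\log m=O(g+1)$, we obtain the following consequence.

\begin{corollary}\label{cor:rules}
No committee monotone rule satisfies EJR+ up to a constant, or up to $o(\log\log m)$, in all elections with $m$ candidates.
\end{corollary}

Relaxing committee monotonicity by a fixed number of seats does not help either.

\begin{corollary}\label{cor:unseat}
For every integer $g\ge0$, there is an election with the following property.
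If $V_1,\ldots,V_m$ are committees of sizes $1,\ldots,m$ that satisfy EJR+ up to $g$, then some $V_k$ omits more than $g$ members of $V_1\cup\cdots\cup V_{k-1}$.
\end{corollary}

\begin{proof}
Take the election of Theorem~\ref{thm:main} for $2g$, and suppose that $|V_1\cup\cdots\cup V_k|\le k+g$ for all $k$.
Rank the candidates in order of their first appearance in $V_1,\ldots,V_m$.
Then $V_{k-g}\subseteq W_k$ whenever $k>g$.

Let $c\notin W_k$, and let $S\subseteq N_c$ have weight at least $\ell n/k$, where $\ell>2g$.
Since $\ell\le k$, we have $\wt(S)\ge(\ell-g)n/(k-g)$.
Some $i\in S$ therefore has $u_i(W_k)\ge u_i(V_{k-g})\ge\ell-2g$.
The ranking thus satisfies EJR+ up to $2g$ at every size, a contradiction.
\end{proof}

\section{Tightness}\label{sec:tightness}

In Theorem~\ref{thm:main}, the number $K$ of early sizes is exponential in $g$.
This section shows that it has to be.

\begin{theorem}\label{thm:upper}
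For $k\ge1$, let $g_k=4+\lfloor16\log_2(k+1)\rfloor$.
For every weighted election, every $r\ge0$, and all integers $1\le K<k_1<\cdots<k_r\le m$ with $K\le m$, there is a ranking that satisfies EJR+ up to $g_k$ at each size $k\le K$, and EJR+ up to $g_K+j$ at each size $k_j$.
\end{theorem}

Scale the weights so that $n=1$.
For an integer $\gamma\ge0$ and a candidate $c\notin W$, define
\[
  \Delta_\gamma(c,W)=\sum_{i\in N_c}\frac{w_i}{u_i(W)+\gamma+1}.
\]
This quantity is nonincreasing and convex in $\gamma$, and it does not increase when $W$ grows.
Call $W$ \emph{$\gamma$-certified} if
\[
  \Delta_\gamma(c,W)\le\frac1{|W|+1}\qquad\text{for every }c\notin W .
\]
A $\gamma$-certified committee of size $k$ satisfies EJR+ up to $\gamma$.
Indeed, a violating group has weight at least $\ell/k$ and denominators at most $\ell$, which would give $\Delta_\gamma(c,W)\ge1/k$.

The first $K$ candidates are selected by the following rule, which runs in polynomial time for rational weights.
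At step $t$, let $\gamma_t$ be the largest integer $\gamma\ge0$ for which some $c\notin W_{t-1}$ has
\[
  \Delta_\gamma(c,W_{t-1})\ge\frac1t,
\]
and select such a candidate as $c_t$.
If there is no such $\gamma$, set $\gamma_t=-1$ and select any remaining candidate.
In both cases $W_{t-1}$ is $(\gamma_t+1)$-certified.

\begin{lemma}\label{lem:greedy}
For every $1\le t\le m$, the rule has $\gamma_t\le3+16\log_2t$.
\end{lemma}

\begin{proof}
For $\gamma\ge1$, Jensen's inequality for the convex function $x/(1-x)$ gives
\begin{equation}\label{eq:shift}
  \Delta_{\gamma-1}(c,W)\ge\frac{\Delta_\gamma(c,W)}{1-\Delta_\gamma(c,W)} .
\end{equation}
If $\gamma_{j+1}\ge1$, it follows that $\Delta_{\gamma_{j+1}-1}(c_{j+1},W_{j-1})\ge1/j$.
Thus $\gamma_{j+1}\le\gamma_j+1$ for every $j$.
Also $\gamma_1\le0$, because $\Delta_\gamma\le1/(\gamma+1)$.

Fix $t$ with $\gamma_t\ge1$, so that $t\ge2$.
For $1\le\gamma\le\gamma_t$, let $a_\gamma$ be the last step $j\le t$ with $\gamma_j\le\gamma$, and put $I_\gamma=\{a_\gamma,\ldots,t\}$.
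These intervals shrink as $\gamma$ grows.
Since the sequence $(\gamma_j)$ rises by at most one per step, every $j\in I_\gamma$ has $\gamma_j\ge\gamma$.
Define
\[
  \delta_j(\gamma)=\Delta_\gamma(c_j,W_{j-1})-\frac1j,
  \qquad
  B_\gamma=\sum_{j\in I_\gamma}\delta_j(\gamma-1).
\]
We have $\delta_j(\gamma)\ge0$ whenever $0\le\gamma\le\gamma_j$.

We first show that
\begin{equation}\label{eq:no-gain}
  \sum_{j\in I_\gamma}\delta_j(\gamma+2)\le0 .
\end{equation}
Write $a=a_\gamma$, $v_i=u_i(W_{a-1})+\gamma+2$, and $z_i=u_i(W_t\setminus W_{a-1})$.
The committee $W_{a-1}$ is $(\gamma+1)$-certified, so $\sum_iw_iz_i/v_i\le(t-a+1)/a$.
By concavity of the logarithm,
\[
  \sum_{j=a}^t\Delta_{\gamma+2}(c_j,W_{j-1})
  =\sum_iw_i\sum_{e=1}^{z_i}\frac1{v_i+e}
  \le\sum_iw_i\ln\Bigl(1+\frac{z_i}{v_i}\Bigr)
  \le\ln\frac{t+1}{a}
  \le\sum_{j=a}^t\frac1j .
\]
This is~\eqref{eq:no-gain}.

Now suppose that $\gamma+3\le\gamma_t$.
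For $j\in I_\gamma$, convexity gives
\[
  \delta_j(\gamma+2)\ge3\delta_j(\gamma)-2\delta_j(\gamma-1)\ge-2\delta_j(\gamma-1).
\]
The terms of~\eqref{eq:no-gain} with $j\in I_{\gamma+3}$ sum to $B_{\gamma+3}$.
Therefore
\[
  B_{\gamma+3}
  \le2\sum_{j\in I_\gamma\setminus I_{\gamma+3}}\delta_j(\gamma-1)
  \le2\,(B_\gamma-B_{\gamma+3}),
\]
where the last step uses $\delta_j(\gamma-1)\ge\delta_j(\gamma+2)$ for $j\in I_{\gamma+3}$.
Hence $B_{\gamma+3}\le\frac23B_\gamma$.

Each term of $B_1$ is at most $1$, so $B_1\le t$.
By~\eqref{eq:shift}, every $B_\gamma$ is at least
\[
  \delta_t(\gamma_t-1)\ge\frac1{t-1}-\frac1t\ge\frac1{t^2}.
\]
Thus $(3/2)^{\lfloor(\gamma_t-1)/3\rfloor}\le t^3$, and $\gamma_t\le3+9\log_{3/2}t\le3+16\log_2t$.
\end{proof}

A certified committee can be enlarged to any prescribed size at the cost of one unit of shift.

\begin{lemma}\label{lem:extend}
Let $W$ be a $\gamma$-certified committee of size $k$, and let $k<k'\le m$.
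Then $W$ is contained in a $(\gamma+1)$-certified committee of size $k'$.
\end{lemma}

\begin{proof}
Among the size-$k'$ committees containing $W$, let $W'$ maximize the score
\[
  \sum_iw_i\sum_{e=1}^{u_i(W')}\frac1{e+\gamma+1}.
\]
Fix $c\notin W'$, and put $Y=(W'\cup\{c\})\setminus W$ and $\rho_i=u_i(Y)/(u_i(W)+\gamma+1)$.
Since $W$ is $\gamma$-certified, $\sum_iw_i\rho_i\le|Y|/(k+1)$.
By the choice of $W'$, deleting any one member of $Y$ from $W'\cup\{c\}$ lowers the score by at least $\Delta_{\gamma+1}(c,W')$.
Summing over $Y$ and using that $x/(1+x)$ is concave and increasing, we get
\[
  |Y|\,\Delta_{\gamma+1}(c,W')
  \le\sum_iw_i\frac{\rho_i}{1+\rho_i}
  \le\frac{|Y|}{k+1+|Y|}
  =\frac{|Y|}{k'+2}.
\]
Hence $W'$ is $(\gamma+1)$-certified.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
For $k<m$, Lemma~\ref{lem:greedy} gives $\gamma_{k+1}+1\le g_k$, so the prefix $W_k$ produced by the rule is $g_k$-certified.
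For $k=m$ this is trivial.
Keep the first $K$ candidates of the rule, and apply Lemma~\ref{lem:extend} successively for $k_1,\ldots,k_r$.
Any ranking that has the resulting nested committees as prefixes has the stated guarantees.
\end{proof}

Theorem~\ref{thm:main} and the case $r=1$ of Theorem~\ref{thm:upper} together determine the order of the loss.

\begin{corollary}\label{cor:theta}
Let $g(K)$ be the least $g$ such that, for every election and every size $k^*\le m$, some ranking satisfies EJR+ up to $g$ at size $k^*$ and at all sizes $k\le\min\{K,m\}$.
Then $g(K)=\Theta(\log K)$ as $K\to\infty$.
\end{corollary}

\section{Discussion and open questions}\label{sec:discussion}

Every committee monotone rule misses EJR+ by an unbounded number of winners, although any two consecutive sizes can be served exactly.
For the first $K$ sizes and one further size, the best possible loss is $\Theta(\log K)$.
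In particular, the factor $2$ in the bound~\eqref{eq:phragmen} for sequential Phragm\'en can be exchanged for a logarithmic shift of the denominators by using a different rule, but no committee monotone rule achieves a constant shift.

Two questions are not resolved here.
First, when all $m$ sizes are required, our bounds place the optimal loss between $\Omega(\log\log m)$ and $O(\log m)$.
The gap arises because our election has flexible candidates for all $s$-element subsets of $H$.
Second, the compatibility of EJR itself with committee monotonicity remains open.
Lemma~\ref{lem:H} uses only groups that agree on as many candidates as they claim, whereas Lemmas~\ref{lem:late} and~\ref{lem:L} use groups that agree on fewer.
A counterexample for EJR would need replacements for these two lemmas.
A positive result would have to exploit the agreement on many candidates, since by Theorem~\ref{thm:main} agreement on one unelected candidate does not suffice even up to a constant error.

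\end{document}
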